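# The cost of proof by cases in Frege systems without the deduction theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of removing the general disjunction elimination rule from Frege proofs. In every finitely axiomatised logic with a disjunction and a conjunction, $n$ steps are simulated by $O(n^3)$ steps, and no implication is needed. For infinite-valued Łukasiewicz logic and product logic we obtain $O(n^2)$ steps and, by another procedure, a simulation polynomial in length. For finite-valued logics with a disjunction and one designated value we prove a dichotomy. If all such matrices obeying a given set of rules define a conjunction with parameters, then those rules guarantee a simulation polynomial in steps. Otherwise some logic obeying them has an exponential speed-up. Exponential speed-ups occur in a fragment of three-valued Łukasiewicz logic and, for derivations from premises, in Halldén's logic of nonsense.

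## 1 Introduction

Cook and Reckhow [8] showed that the usual calculi for classical logic simulate one another polynomially. Bonet and Buss [4] measured the cost of removing assumptions from proofs. An $n$-step proof with nested assumptions becomes a Frege proof with $O(n\alpha(n))$ steps, where $\alpha$ is the inverse Ackermann function. In the general case, where assumptions are closed in any order and every line may be reused, their bound is $O(n^2)$.

Many logics have no deduction theorem but still allow reasoning by cases. Kozhemiachenko [17] therefore replaced the deduction rule with disjunction elimination. For finite-valued Łukasiewicz logics he obtained the bounds $O(n\alpha(n))$ and $O(n^2\log n)$. His procedures use a transitive implication and a fixed formula expressing entailment, and he asked two questions about these assumptions.

1. Which properties of implication are necessary and sufficient for a polynomial simulation?
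2. Do the bounds survive in infinite-valued Łukasiewicz logic $\text{Ł}_\infty$ and product logic $\Pi$?

In these two logics, $A$ entails $B$ iff $A^k\supset B$ is valid for some $k$. A direct translation multiplies the exponents at each disjunction elimination, so the obvious bound on $k$ is doubly exponential.

We answer the second question affirmatively. We answer the first for finite-valued logics with one designated value, and give a sufficient condition for arbitrary logics. In the following summary all logics have a disjunction and a finite Frege system. Upper bounds count steps unless length is mentioned.

- A conjunction suffices for an $O(n^3)$ simulation (Theorem 3.1). If an implication expresses the order of a bounded distributive lattice, there is also a simulation polynomial in length (Theorem 3.2).
- Both bounds of Bonet and Buss hold in $\text{Ł}_\infty$ and $\Pi$ (Theorems 3.3 and 3.4).
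- Without a conjunction the speed-up can be exponential, already with three truth values (Theorem 4.1 and Corollary 4.1).
- A set of rules guarantees a polynomial simulation in all finite-valued logics with one designated value iff it forces them to have a conjunction definable with parameters (Theorem 5.2).
- In finite-valued logics with any number of designated values, $p\supset p$ and modus ponens suffice. Transitivity is not needed (Corollary 5.1).

Apart from [4, 17], the closest earlier work is the simulation of classical proofs by monotone ones, due to Atserias, Galesi and Pudlák [2] and completed in [16, 7]. We borrow their idea of imitating negation by counting true formulas. Running a comparator network backwards is an idea of Beals, Nishino and Tanaka [3]. Exponential lower bounds for Frege systems are known in intuitionistic, modal and substructural logics [14, 15, 1]. We know of no earlier one for a finite-valued logic. Ours rest on the resolution width bound of Bonet and Galesi [6].

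Section 2 defines the proof systems, and Section 3 contains the simulation procedures. Section 4 proves the lower bounds, Section 5 gives the characterisation, and Section 6 lists open questions.

## 2 Logics with disjunction: semantics and proof systems

All languages have finitely many connectives.

**Definition 2.1.** A *Frege system* $\mathcal H$ is a finite set of schematic rules, axioms being rules without premises. We write $\vdash$ for derivability in $\mathcal H$. It is a system *for* a logic if $\vdash$ agrees with the entailment of that logic on finite sets of premises.

A connective $\vee$ is a *disjunction* if $p\vdash p\vee q$ and $q\vdash p\vee q$, and if $\Gamma,A\vdash C$ and $\Gamma,B\vdash C$ together imply $\Gamma,A\vee B\vdash C$. A connective $\wedge$ is a *conjunction* if
$$p,q\vdash p\wedge q,\qquad p\wedge q\vdash p,\qquad p\wedge q\vdash q.$$

All our systems have a disjunction. Iterated disjunctions are associated to the right.

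**Definition 2.2 ($\mathcal H_\vee$).** Steps are sequents $\Delta\Rightarrow C$ with $\Delta$ a finite set. We may write an *assumption* $\{A\}\Rightarrow A$. We may apply a rule of $\mathcal H$ to the succedents, taking the union of the antecedents. Finally, we may apply
$$\frac{\Delta_1\Rightarrow A\vee B\qquad\Delta_2\Rightarrow C\qquad\Delta_3\Rightarrow C}{\Delta_1\cup(\Delta_2\setminus\{A\})\cup(\Delta_3\setminus\{B\})\Rightarrow C}\ \vee_e .$$
A derivation of $D$ from $\Gamma$ is a sequence of such steps ending in $\Delta\Rightarrow D$ with $\Delta\subseteq\Gamma$. Its *length* is its number of symbols.

This is the general system of [17], except that each disjunct is discharged only in its own premise, as soundness requires.

**Definition 2.3 ($\mathcal H_{n\vee}$).** Proofs are columns of formulas with nested subproofs. Disjunction elimination consists of an available line $A\vee B$, a subproof from $A$ to $C$, a subproof from $B$ to $C$, and the conclusion $C$. Lines of closed subproofs become unavailable.

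**Definition 2.4.** A *matrix* is a finite algebra of truth values with a set of designated values, in which $a\vee b$ is designated iff $a$ or $b$ is. Entailment is preservation of designated values. A *submatrix* is a subalgebra with the inherited designated values.

A function is *definable with parameters* if it is given by a formula with some variables fixed to truth values. A *parametric conjunction* is such a function $\kappa$ for which $\kappa(a,b)$ is designated iff both $a$ and $b$ are.

The logic of every matrix in this sense has a Frege system. Indeed, a finite matrix has a finite multiple-conclusion axiomatisation, which the disjunction converts into an ordinary one (see [21], in particular Theorem 5.37, and [10]).

**Convention 2.1.** A *fixed rule* is a derivable rule from a finite list that does not depend on the derivation being simulated. Each instance costs $O(1)$ steps. Constants may depend on $\mathcal H$.

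**Lemma 2.1.** *If $B$ is derived from $\Gamma\cup\Delta$ in $t$ steps, then $B\vee E$ is derived from $\Gamma\cup\{A\vee E:A\in\Delta\}$ in $O(t)$ steps.*

*Proof.* For each rule $A_1,\dots,A_k/C$ of $\mathcal H$, reasoning by cases gives the fixed rule $A_1\vee r,\dots,A_k\vee r\vdash C\vee r$. Append $\vee E$ to every line and use these rules. ∎

We shall often *sweep* a disjunction $S=A_1\vee\dots\vee A_k\vee E$. Weaken it to $S\vee E$ and use the second disjunct as a stack, by means of the fixed rules
$$(p\vee r)\vee s\dashv\vdash r\vee(p\vee s).$$
Push all the $A_i$ and then pop them, thus visiting them from right to left. On the way we may insert disjuncts, or rewrite boundedly many neighbouring disjuncts by a fixed rule. At the end, the extra $E$ is absorbed by Lemma 2.1. The cost is linear in the number of disjuncts handled.

For an $\mathcal H_\vee$ derivation $\pi$ with $n$ steps, let $X(\pi)$ consist of its assumptions and of the disjuncts $A,B$ of its $\vee_e$ inferences. Thus $|X(\pi)|\le 2n$. The next lemma shows that it suffices to imitate negation on this set.

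**Lemma 2.2.** *Let $\pi$ derive $D$ from $\Gamma$ in $n$ steps. Let $E$ and $\bar A$, for $A\in X(\pi)$, be formulas such that $\mathcal H$ derives $E$ from $\Gamma,A,\bar A$ in $O(n)$ steps. Then $\mathcal H$ derives $D\vee E$ from $\Gamma$ and the formulas $A\vee\bar A$ in $O(n^2)$ steps. The length is polynomial in the total length of the given formulas and derivations.*

*Proof.* Order $X(\pi)$. Let $S_\Delta$ be the disjunction of the $\bar A$ with $A\in\Delta$, followed by $E$. For each line $\Delta\Rightarrow C$ we derive $R=C\vee S_\Delta$ in $O(n)$ further steps.

For an assumption, use $A\vee\bar A$. For a rule of $\mathcal H$, bring the premises to the common side formula $S_\Delta$ by sweeps and use Lemma 2.1.

For $\vee_e$, sweeps give $A\vee(B\vee R)$, $\bar A\vee R$ and $\bar B\vee R$. Since $R$ follows from $E$ in $O(n)$ steps, it follows from $\Gamma,A,\bar A$ in $O(n)$ steps. Lemma 2.1 with side formula $B\vee R$ therefore yields $B\vee R$. The same argument for $B$ yields $R$.

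In the last line $\Delta\subseteq\Gamma$, so each remaining $\bar A$ is removed in the same way, in $O(n)$ steps. The bound on length is clear from the construction. ∎

## 3 Main results

### 3.1 Simulation of the disjunction elimination rule in logics with conjunction

**Theorem 3.1.** *Let $\mathcal H$ have a disjunction and a conjunction. If $\mathcal H_\vee$ derives $D$ from $\Gamma$ in $n$ steps, then $\mathcal H$ does so in $O(n^3)$ steps.*

*Proof.* Let $X(\pi)=\{A_1,\dots,A_m\}$, where we may assume $m\ge1$. Since $\Gamma\vdash D$, some formula $W$ has a one-step derivation from $\Gamma$.

A *comparator* replaces neighbouring entries $B,C$ of a list with $U=B\vee C$ and $V=B\wedge C$. Given any formulas $\bar U,\bar V$, put
$$\bar B=\bar U\vee(C\wedge\bar V),\qquad\bar C=\bar U\vee(B\wedge\bar V).\tag{1}$$
Reasoning by cases gives the fixed rules
$$U\vee\bar U,\ V\vee\bar V\vdash B\vee\bar B,\qquad U\vee\bar U,\ V\vee\bar V\vdash C\vee\bar C,\tag{2}$$
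$$(B\wedge\bar B)\vee(C\wedge\bar C)\vdash(U\wedge\bar U)\vee(V\wedge\bar V).\tag{3}$$

Apply bubble sort to the list $A_1,\dots,A_m$. Pass $k$ uses comparators at positions $(m-1,m),\dots,(k,k+1)$, in this order. After $k$ passes the list has the form
$$T_1,\dots,T_k,B_{k+1},\dots,B_m.$$
The $T_j$ never change again, and $T_{k+1}$ is the very formula $B_{k+1}\vee\dots\vee B_m$.

We proceed in stages $k=0,\dots,m$. At stage $k$ the formulas $T_j\vee D$ with $1\le j\le k$ are already derived. We derive $T_{k+1}\vee D$ if $k<m$, and $D$ if $k=m$.

Attach to each entry $U$ of the displayed list a partner $\bar U$. The partner is $D$ in the first $k$ positions and $W$ in the others. In both cases $U\vee\bar U$ is available in $O(1)$ steps. Go backwards through the $k$ passes, defining partners by (1) and applying (2). In $O(m^2)$ steps this yields formulas $\bar A_i$ and derivations of all the $A_i\vee\bar A_i$.

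Now put
$$E=(A_1\wedge\bar A_1)\vee\dots\vee(A_m\wedge\bar A_m)\vee D.$$
Lemma 2.2 gives $D\vee E$, and hence $E$, in $O(n^2)$ steps. Go forwards through the passes, making one sweep with (3) for each. In $O(m^2)$ steps we reach
$$(T_1\wedge D)\vee\dots\vee(T_k\wedge D)\vee(B_{k+1}\wedge W)\vee\dots\vee(B_m\wedge W)\vee D.$$
One more sweep gives $T_{k+1}\vee D$, or $D$ if $k=m$.

There are $m+1$ stages, each with $O(n^2)$ steps. ∎

These formulas can be long. To control length we use an implication. Call $\supset$ a *lattice implication* if modus ponens is derivable and there are fixed formulas $0,1$, with $\vdash1$, such that the following holds. Every inference from finitely many inequalities to an inequality that is valid in bounded distributive lattices becomes a derivable rule when $\le$ is read as $\supset$. The logics $\text{Ł}_\infty$, $\Pi$, BL and MTL have such implications.

**Theorem 3.2.** *Let $\mathcal H$ have a disjunction and a conjunction among its primitive connectives, and a lattice implication. If $\mathcal H_\vee$ derives $D$ from $\Gamma$ in length $s$, then $\mathcal H$ does so in length $s^{O(1)}$.*

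*Proof.* Let MLK be the sequent calculus with cut for $\wedge,\vee,0,1$. By [2, 16, 7], there are monotone threshold formulas $T_k(p_1,\dots,p_m)$ for which
$$\Rightarrow T_0,\qquad T_{m+1}\Rightarrow,\qquad T_k[p_i/0]\Rightarrow T_{k+1}[p_i/1]$$
have MLK proofs of length $m^{O(1)}$. Induction on any monotone formula $T$ also gives polynomial-length proofs of $T\Rightarrow p_i,T[p_i/0]$ and of $p_i,T[p_i/1]\Rightarrow T$.

Read a sequent $\Theta\Rightarrow\Lambda$ as $\bigwedge\Theta\supset\bigvee\Lambda$. The lattice rules translate MLK proofs into $\mathcal H$ with polynomial overhead. Substitute the members $A_i$ of $X(\pi)$ for the $p_i$, and keep the name $T_k$ for the result. For a given $k$, let $\bar A_i$ be the corresponding instance of $T_k[p_i/0]$. We obtain short proofs of
$$T_k\supset(A_i\vee\bar A_i),\qquad(A_i\wedge\bar A_i)\supset T_{k+1}.$$

Add these theorems to $\Gamma$. Lemma 2.2 then gives a polynomial-length derivation of $D\vee T_{k+1}$ from $\Gamma,T_k$. By Lemma 2.1 we pass from $T_k\vee D$ to $T_{k+1}\vee D$. Start with $T_0$ and finish with $T_{m+1}\supset D$. ∎

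### 3.2 Simulation of the disjunction elimination rule in $\text{Ł}_\infty$ and $\Pi$

Both logics have values in $[0,1]$, with $1$ designated, $\wedge=\min$ and $\vee=\max$. The operation $x\cdot y$ is $\max(0,x+y-1)$ in $\text{Ł}_\infty$ and multiplication in $\Pi$. Powers refer to this operation. Further, $x\supset y=\max\{z:x\cdot z\le y\}$ and $\neg x=x\supset0$.

Each logic has a Frege system whose only rule with premises is modus ponens [11]. Any fixed rule may thus be checked in $[0,1]$. We write $A\le B$ for the formula $A\supset B$, and say that a formula *holds* when its value is $1$.

**Theorem 3.3.** *Let $\mathcal H$ be a Frege system for $\text{Ł}_\infty$ or $\Pi$. If $\mathcal H_\vee$ derives $D$ from $\Gamma$ in $n$ steps, then $\mathcal H$ does so in $O(n^2)$ steps.*

*Proof.* The idea is to examine the derivation at $O(n)$ scales. Where no formula has an intermediate value, two-valued reasoning applies. A potential function shows that intermediate values cannot occur at every scale.

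Systems for the same logic simulate each other's rules in $O(1)$ steps. So we may assume that modus ponens is the only rule with premises.

*Step 1: local inequalities.* Let the lines be $\Delta_i\Rightarrow C_i$. Put $H_i=\bigwedge\Delta_i$, using a fixed order, the empty conjunction being $1$. If $\Delta_j\subseteq\Delta_i\cup\{A\}$, induction along this order proves $H_i\wedge A\le H_j$ in $O(n)$ steps, and similarly without $A$. Hence in $O(n^2)$ steps we derive $H_n$ from $\Gamma$ and prove:

- $H_i\le C_i$, if line $i$ is an assumption or an axiom;
- $H_i\le H_j$, $H_i\le H_{j'}$ and $C_j\cdot C_{j'}\le C_i$, if it comes from lines $j,j'$ by modus ponens;
- $H_i\le H_j$ and $H_i\cdot C_j\le H_{j'}\vee H_{j''}$, if it comes from lines $j,j',j''$ by $\vee_e$.

Let $A_1,\dots,A_m$ list $X(\pi)$ and all the $H_i$ and $C_i$, so $m\le4n$. Put
$$K=2m,\qquad Q_j=A_j\vee\neg(A_j^K),\qquad Q=\bigwedge_jQ_j,\qquad G=D\vee Q.$$
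Let $A^{(0)}=A$ and $A^{(k+1)}=(A^{(k)})^8$. Fixed rules transfer $H_n$, the listed inequalities and $D\le G$ from the formulas $A_j^{(k)}$ to the formulas $A_j^{(k+1)}$, with $G$ unchanged. This costs $O(n)$ steps for each $k$.

*Step 2: one scale.* Define
$$\Phi_k=\prod_{j=1}^m\bigl(A_j^{(k)}\vee G^2\bigr),\qquad Z_k=(\Phi_{k+1}\le G\cdot\Phi_k),\qquad E_k=Z_k\vee(G\le G^2).$$
We derive $E_k$ in $O(n)$ steps. Write
$$\mathsf T(A)=\bigl(G\le(A^{(k)})^4\bigr),\qquad\mathsf F(A)=\bigl(A^{(k)}\le G\bigr).$$

Let $y_j$ and $y_j'$ be the $j$th factors of $\Phi_k$ and $\Phi_{k+1}$. If neither $\mathsf T(A_j)$ nor $\mathsf F(A_j)$ holds, then $y_j'=G^2\le G\cdot y_j$. So
$$\mathsf T(A_j)\vee\mathsf F(A_j)\vee(y_j'\le G\cdot y_j)$$
is an instance of a fixed tautology.

Let $\phi_j$ and $\phi_j'$ be the products of the first $j$ factors, and put $R_j=(\phi_j'\supset G\cdot\phi_j)$. Since $y'_j\le y_j$, fixed rules successively give
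$$\phi_j'\le\phi_j,\qquad(y_j'\supset G\cdot y_j)\le R_j,\qquad R_j\le R_{j+1}.$$
Downward induction gives $R_j\le R_m=Z_k$. Thus $O(m)$ steps in total yield
$$\mathsf T(A_j)\vee\mathsf F(A_j)\vee E_k\qquad(j=1,\dots,m).\tag{4}$$

We also use the following fact about values. If $a\cdot a'\le b\vee b'$, $g\le a^4$, $g\le a'^4$ and $b,b'\le g$, then
$$g\le(a\cdot a')^2\le g^2.\tag{5}$$

We now derive $\mathsf F(H_i)\vee\mathsf T(C_i)\vee E_k$ by induction on $i$. Each step is a fixed rule. Its premises are the corresponding formulas for the premises of line $i$, the local inequalities of line $i$ at scale $k$, and (4) for $H_i$ and $C_i$. To check validity, suppose that neither $E_k$ nor $\mathsf F(H_i)$ holds. Then $\mathsf T(H_i)$ holds by (4).

- For an assumption or an axiom, (5) excludes $\mathsf F(C_i)$, so (4) gives $\mathsf T(C_i)$.
- For modus ponens, (5) excludes $\mathsf F(H_j)$ and $\mathsf F(H_{j'})$. Hence $\mathsf T(C_j)$ and $\mathsf T(C_{j'})$ hold. Then (5) and (4) give $\mathsf T(C_i)$.
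- For $\vee_e$, we get $\mathsf T(C_j)$ in the same way. By (5), one of $\mathsf F(H_{j'})$ and $\mathsf F(H_{j''})$ fails. Since $C_{j'}=C_{j''}=C_i$, we get $\mathsf T(C_i)$.

We have already derived $H_n^{(k)}$ and $D^{(k)}\le G$. Given these, each of $\mathsf F(H_n)$ and $\mathsf T(D)$ entails $G\le G^2$. So $E_k$ follows.

*Step 3: all scales.* Derive $E_0,\dots,E_K$ in $O(n^2)$ steps. From $Z_0,\dots,Z_K$ one obtains in $O(n)$ steps
$$G^K\le\Phi_{K+1}\le G^{K+1}\cdot\Phi_0\le G^K\cdot G.$$
By Lemma 2.1 we have $(G^K\le G^K\cdot G)\vee(G\le G^2)$. In both logics, $x\le x\cdot g$ implies $x=0$ or $g=1$. Using $G^K\le G$, we infer
$$G\vee\neg(G^K).\tag{6}$$

*Step 4: removing the second disjunct.* From $U\le V$ one derives $U^K\le V^K$ in $O(K)$ steps. Hence $\neg(G^K)$ yields $\neg(Q^K)$. By cases on the tautology $(U\le V)\vee(V\le U)$, using Lemma 2.1, we also derive $\neg(U^K)\vee\neg(V^K)$ from $\neg((U\wedge V)^K)$ in $O(K)$ steps.

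Further, $\neg(Q_j^K)$ yields in turn $\neg(A_j^K)$, $Q_j$, $Q_j^K$ and $0$, in $O(K)$ steps. Removing the conjuncts of $Q$ one at a time, we therefore derive $0$ from $\neg(G^K)$ in $O(mK)$ steps. By (6) and Lemma 2.1 we obtain $G$.

Finally, put $\bar A_j=\neg(A_j^K)\vee D$. From $G$ we get all the formulas $A_j\vee\bar A_j$ in $O(n^2)$ steps. Also, $D$ follows from $A_j,\bar A_j$ in $O(K)$ steps. Lemma 2.2 with $E=D$ completes the proof. ∎

**Theorem 3.4.** *Let $\mathcal H$ be a Frege system for $\text{Ł}_\infty$ or $\Pi$. If $D$ has an $\mathcal H_{n\vee}$ proof in $n$ steps, then it has an $\mathcal H$ proof in $O(n\alpha(n))$ steps.*

*Proof.* Assign the side formula $0$ to the main proof. Suppose that $A\vee B$ is eliminated, with conclusion $C$, inside a subproof with side formula $S$. Assign $B\vee S$ to its first subproof and $C\vee S$ to its second. Translate each line $P$ as $P\vee S$, where $S$ is the side formula of its subproof. The two assumptions and the conclusion are then obtained by the fixed rules
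$$(A\vee B)\vee S\vdash A\vee(B\vee S),\qquad C\vee(B\vee S)\vdash B\vee(C\vee S),\qquad C\vee(C\vee S)\vdash C\vee S.$$
Other inferences are handled by Lemma 2.1.

To use a line of an enclosing subproof we need $S\le S'$ for the two side formulas. These are $O(n)$ pairs in the transitive closure of the tree of subproofs, and each edge of the tree is proved in $O(1)$ steps. By [5], any $O(n)$ such pairs in a tree with at most $n$ edges are obtained by $O(n\alpha(n))$ applications of transitivity. ∎

## 4 Exponential speed-ups

Bonet and Galesi [6] constructed 3-CNFs $\mathcal F_N$ that have resolution refutations of size $N^{O(1)}$, although every refutation contains a clause of width $\Omega(N)$.

We may assume that each variable occurs $O(1)$ times. Indeed, replace its occurrences with distinct copies linked by a chain of equivalences. A short refutation still exists, and identifying the copies does not increase width.

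**Lemma 4.1.** *Let $g_1,\dots,g_t$ be Boolean functions, each depending on at most $w\ge1$ variables of $\mathcal F_N$, with $g_t$ identically false. Suppose that each is implied by $O(1)$ earlier ones and $O(1)$ clauses of $\mathcal F_N$. Then $w=\Omega(N)$.*

*Proof.* Write each $g_i$ as a CNF in its own variables. By implicational completeness of resolution, we successively derive a subclause of every clause of these CNFs. Each of these derivations involves $O(w)$ variables. The result is a refutation of width $O(w)$. ∎

**Lemma 4.2.** *Assign to each literal $\ell$ a set $\Delta_\ell$ of $O(1)$ formulas, and put $\Delta_C=\bigcup_{\ell\in C}\Delta_\ell$. Suppose that $\mathcal H$ has derivations of length $N^{O(1)}$*

1. *of $U\vee V$ from $\Gamma$, for each variable $z$ and all $U\in\Delta_z$ and $V\in\Delta_{\neg z}$;*
2. *of $D$ from $\Gamma\cup\Delta_C$, for each clause $C$ of $\mathcal F_N$.*

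*Then $\mathcal H_\vee$ derives $D$ from $\Gamma$ in length $N^{O(1)}$.*

*Proof.* For every clause $C$ of the short refutation we derive $D$ with antecedent contained in $\Gamma\cup\Delta_C$. Initial clauses are covered by condition 2.

To resolve on $z$, split into cases on all the disjunctions $U\vee V$ of condition 1. Every choice of disjuncts contains all of $\Delta_z$ or all of $\Delta_{\neg z}$. So each case is settled by one of the two sequents already derived. This takes $O(1)$ applications of $\vee_e$. ∎

### 4.1 Halldén's logic

The logic of nonsense [12] has values $0,1,*$, of which $1$ and $*$ are designated. The connectives $\neg,\wedge,\vee$ are classical on $\{0,1\}$ and return $*$ if any argument is $*$. The formula $+A$ has value $0$ if $A$ has value $*$, and value $1$ otherwise. Here $\vee$ is a disjunction, but $\wedge$ is not a conjunction.

**Theorem 4.1.** *There are sets $\Gamma_N$ and a variable $q$ with the following property. For every Frege system $\mathcal H$ for Halldén's logic, $\mathcal H_\vee$ derives $q$ from $\Gamma_N$ in length $N^{O(1)}$, while $\mathcal H$ needs $2^{\Omega(N)}$ steps.*

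*Proof.* Give each variable $z$ of $\mathcal F_N$ two copies $z_1,z_2$, and let $q$ be new. Let $\Gamma_N$ contain the formulas $(+z_1)\vee(+z_2)$ and $\neg z_i\vee z_j$, together with all results of replacing the variables of a clause of $\mathcal F_N$ with copies.

For the upper bound, take $\Delta_z=\{\neg z_1,\neg z_2\}$ and $\Delta_{\neg z}=\{z_1,z_2\}$ in Lemma 4.2. Condition 1 is immediate. For condition 2, suppose that $\Delta_C$ and the formulas $(+z_1)\vee(+z_2)$, for $z$ in $C$, are designated. Choosing copies with classical values gives a copy of $C$ with value $0$. So $q$ follows from $\Gamma_N\cup\Delta_C$ by a fixed rule.

Now take an $\mathcal H$ derivation with $t$ steps. Independently for each $z$, set one random copy to $*$ and the other to the Boolean variable $z$. Set all other variables, including $q$, to $0$. Let $g_i$ be the Boolean function saying that line $i$ is designated. Each $g_i$ is implied by $O(1)$ earlier ones and at most one clause of $\mathcal F_N$, and $g_t$ is false.

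Call a variable *exposed* in a formula if it occurs outside the scope of $+$. A formula has value $*$ iff an exposed variable does. In particular, every subformula $+A$ has become constant.

Put $w=\lceil\log_2t\rceil+1$. If the exposed variables of line $i$ meet at most $w$ pairs of copies, then $g_i$ depends on at most $w$ variables. Otherwise $g_i$ is identically true, except with probability at most $2^{-w}$. So for some outcome all the $g_i$ depend on at most $w$ variables. Lemma 4.1 gives $w=\Omega(N)$. ∎

### 4.2 Matrices with one designated value

We now obtain speed-ups on tautologies. The next lemma uses the minimal-range method of [13].

**Lemma 4.3.** *Let $B$ be a matrix whose only designated value is $1$ and which has no parametric conjunction. Then there is an undesignated value $0$ with the following property. For every formula $\tau$, the condition $\tau(\vec x)=1$ on $\{0,1\}^k$ is constant or is a disjunction of conditions $x_i=1$.*

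*Proof.* The set $B_0=B\setminus\{1\}$ is nonempty, since otherwise $\vee$ is a conjunction. Consider the unary functions $s$ definable with parameters such that $s(1)=1$ and $s(B_0)\subseteq B_0$. Choose one for which $U=s(B_0)$ has least cardinality.

Put $\lambda_a(y)=s(a\vee y)$. For $a\in U$, the function $\lambda_a\circ s$ is again of the kind considered, and it maps $B_0$ into $U$. By minimality, $\lambda_a$ permutes $U$. Also, $\lambda_1$ is constantly $1$. Fix $0\in U$, put $d=|U|!$, and define $e(x)=(\lambda_{s(x)})^d(0)$. Then $e$ is definable with parameters, $e(1)=1$, and $e(x)=0$ for all $x\in B_0$.

The Boolean functions $e\circ\tau$ on $\{0,1\}$, with $\tau$ definable with parameters, are closed under composition. They include both constants and Boolean disjunction. They do not include Boolean conjunction, since applying it to $e(x)$ and $e(y)$ would give a parametric conjunction.

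A nonmonotone function would yield negation by fixing arguments, and hence conjunction. A monotone function having a minimal true point with two or more ones would yield conjunction by fixing the other arguments. Only constants and disjunctions remain. ∎

Form a matrix $B^+$ by adding an undesignated value $\star$, which the old connectives treat as $0$. The map sending $\star$ to $0$ respects the old connectives and designation. So every rule valid in $B$ is valid in $B^+$.

Let the *bit* of $\star$ be $1$ and the bit of every other value be $0$. For each $\varepsilon\in\{0,1\}^3$, add the connective
$$f_\varepsilon(x_1,x_2,x_3)=\begin{cases}1&\text{if some }x_i\text{ is designated, or the bits of }x_1,x_2,x_3\text{ form }\varepsilon,\\0&\text{otherwise.}\end{cases}$$

**Theorem 4.2.** *Let $B$ be as in Lemma 4.3. There are tautologies $D_N$ of $B^+$ with the following property. For every Frege system $\mathcal H$ for $B^+$, they have $\mathcal H_\vee$ proofs of length $N^{O(1)}$, while their $\mathcal H$ proofs need $2^{\Omega(N^{1/3})}$ steps.*

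The proof combines random restrictions of DNFs, in the spirit of [20], with Razborov's use of sunflowers [19].

*Proof. Step 1: the formulas.* Replace each variable $z$ of $\mathcal F_N$ with the parity of a *block* of four new variables. Each clause $C$ becomes a conjunction of $O(1)$ *long clauses* $L=\ell_1\vee\dots\vee\ell_h$. Each of these contains all the $h\le12$ variables of the relevant blocks. Using new variables $e_{L,j}$, replace $L$ with the *short clauses*
$$\neg e_{L,j-1}\vee\ell_j\vee e_{L,j}\qquad(1\le j\le h),$$
omitting $\neg e_{L,0}$ and $e_{L,h}$.

A *term* is a Boolean conjunction of at most three literals. For a nonempty consistent term $T$, let $[T]$ be a formula $f_\varepsilon(p,p',p'')$ whose condition on bits is $T$, with variables repeated if necessary. Let $D_N$ be the disjunction of the formulas $[\neg S]$ over all short clauses $S$.

*Step 2: the upper bound.* For a literal $\ell$ of $\mathcal F_N$, take the eight clauses on its block which say that $\ell$ is false. Form $\Delta_\ell$ by replacing each literal $\ell'$ in them with $[\ell']$. We apply Lemma 4.2 with $\Gamma=\varnothing$.

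Each disjunction in condition 1 contains $[p]$ and $[\neg p]$ for some $p$, so it is an instance of a fixed tautology. For condition 2, note that $\Delta_C$ entails the disjunction of the $[\neg S]$ arising from $C$. Indeed, if one of their variables is designated, then so is one of these disjuncts. Otherwise the bits falsify a long clause of $C$, and hence a short one. This is a fixed rule, and weakening gives $D_N$.

*Step 3: a random substitution.* Make the following choices uniformly and independently. In each block, choose one variable to be free and assign bits to the other three. For each long clause $L$, choose a preferred index.

An assignment $\zeta$ to the variables of $\mathcal F_N$ now determines bits for all variables of $D_N$. The free variable of the block of $z$ is set so that the parity is $\zeta(z)$. Each $L$ *points* to its preferred index if that literal is true or if $L$ is false. Otherwise it points to its first true literal. If $L$ points to $j$, set $e_{L,i}=1$ iff $i<j$. Whenever $L$ is true, this satisfies all its short clauses.

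Each variable of $D_N$ becomes a function of at most three variables of $\mathcal F_N$. This function is determined by $O(1)$ random choices, and each choice affects $O(1)$ variables.

Call a term *live* if some outcome makes it true for all $\zeta$. For a live term this event has probability at least an absolute constant $c>0$. Subterms of live terms are live. No term $\neg S$ is live, since it is false whenever $\zeta$ satisfies the clause from which $S$ arose. Moreover:

> (∗) If a term $T$ that is not live is true under some outcome and some $\zeta$, then $\zeta$ falsifies one of at most three clauses of $\mathcal F_N$ determined by $T$.

These are the clauses whose variables $e_{L,j}$ occur in $T$. To prove (∗), suppose that they are all true. Then each such $L$ points to a true literal. Collect the variables of these literals and the block variables occurring in $T$. There are at most three in total, and blocks have size four. So some outcome fixes them all at their present values and makes the present pointers preferred. That outcome makes $T$ identically true, a contradiction.

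*Step 4: evaluating a proof.* Take an $\mathcal H$ proof of $D_N$ with $t$ steps. By substitution, assume that it contains only variables of $D_N$. Give each variable the value $0$ or $\star$ according to its bit. All other formulas then take values in $B$.

Consequently, $f_\varepsilon(U_1,U_2,U_3)$ has value $1$ iff some $U_i$ has value $1$ or a certain term $T$ is true. This term says that those $U_i$ which are variables have bits $\varepsilon_i$. It is taken to be identically false if $\varepsilon_i=1$ for some other $U_i$.

Define a modified evaluation $v$ by the same recursion, but omit the alternative "$T$ is true" whenever $T$ is not live. Then $v(D_N)\ne1$.

For every formula $U$, the condition $v(U)=1$ is a disjunction of live terms, where the empty term is allowed. This follows by induction. Variables give the empty disjunction, and the case of $f_\varepsilon$ is immediate. Any other formula is a formula of the old language applied to variables and to formulas beginning with some $f_\varepsilon$. The variables act as $0$, and the latter formulas have values in $\{0,1\}$. So Lemma 4.3 applies.

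Fix an outcome, and let $g_i(\zeta)$ say that $v$ gives line $i$ the value $1$. An inference preserves designation whenever $v$ respects the truth tables at the instances of the $O(1)$ compound subformulas of its rule. This can fail only if one of $O(1)$ terms that are not live is true. By (∗), each $g_i$ is implied by $O(1)$ earlier ones and $O(1)$ clauses of $\mathcal F_N$. Also, $g_t$ is identically false.

*Step 5: making the lines narrow.* Let $p\ge2$, and view terms as sets of literals. By the sunflower lemma [9], any family of more than $c'p^3$ terms, for an absolute constant $c'$, contains $p$ terms consisting of a common core and pairwise disjoint nonempty petals.

In the disjunction of live terms attached to a line, repeatedly replace such $p$ terms with their core. After $N^{O(1)}$ replacements, $O(p^3)$ terms remain. This process does not depend on the random choices.

A replacement preserves the function of $\zeta$ if some petal becomes identically true. All petals are live, and $\Omega(p)$ of them depend on pairwise disjoint sets of random choices. So a replacement fails with probability $2^{-\Omega(p)}$.

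For a suitable $p=O(\log t+\log N)$, some outcome makes all replacements in all lines correct. Every $g_i$ then depends on $O(p^3)$ variables. Lemma 4.1 gives $p^3=\Omega(N)$, so $\log t=\Omega(N^{1/3})$. ∎

**Corollary 4.1.** *There is a three-valued matrix, all of whose connectives are definable in $\text{Ł}_3$, in which general disjunction elimination gives an exponential speed-up on tautologies over every Frege system.*

*Proof.* Take $B=\{0,1\}$ with disjunction alone, and identify $\star$ with $\frac12$. The connectives of $B^+$ take only the values $0$ and $1$. They are therefore Boolean combinations of the tests $x=1$ and $x=0$. In $\text{Ł}_3$ these tests are $\neg(x\supset\neg x)$ and $\neg(\neg x\supset x)$. ∎

The disjunction of this fragment is $\neg(x\supset\neg x)\vee\neg(y\supset\neg y)$, rather than $\max$.

## 5 Characterisation for finite-valued logics

Parameters need not be named by formulas, so Theorem 3.1 does not apply directly to a parametric conjunction. We find the parameters from counterexamples, in the manner of [18].

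**Theorem 5.1.** *Let $M$ be a matrix, with any number of designated values, in which every submatrix has its own parametric conjunction. Let $\mathcal H$ be a Frege system for $M$. If $\mathcal H_\vee$ derives $D$ from $\Gamma$ in $n$ steps, then $\mathcal H$ does so in $n^{O(1)}$ steps, with exponent depending on $M$.*

*Proof.* We first construct formulas $\kappa_i(z,x_1,y_1,\dots,x_i,y_i)$, for $1\le i\le r$, such that under every valuation some $\kappa_i$ is *correct*. This means that it is designated iff both $x_i$ and $y_i$ are.

Proceed in $|M|$ rounds, starting with the variable $z$. Let $\vec z$ be the variables introduced before the current round. Formulas $\kappa(x,y,\vec z)$ define only finitely many functions. Append one formula for each function, using fresh variables $x_i,y_i$ for $x,y$.

Fix a valuation, and let $B$ be the submatrix generated by the values of $\vec z$. Its elements are values of formulas in $\vec z$. Hence one of the appended formulas is correct whenever its $x_i,y_i$ take values in $B$. If no formula were correct, the generated submatrix would grow in every round and exceed $|M|$ elements. This proves the required property.

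Next, extend $\mathcal H$ with a fresh connective $\sqcap$ and the rules
$$\frac{p\vee s\qquad q\vee s}{(p\sqcap q)\vee s},\qquad\frac{(p\sqcap q)\vee s}{p\vee s},\qquad\frac{(p\sqcap q)\vee s}{q\vee s}.$$
By associativity, Lemma 2.1 still holds. It implies that $\vee$ is still a disjunction: pass from $A\vee B$ to $C\vee B$, then to $C\vee C$ and $C$. Also, $\sqcap$ is a conjunction. Theorem 3.1 gives a derivation $\delta$ of $D$ from $\Gamma$ in the extended system with $O(n^3)$ steps.

A *history* of length $i$ consists of formulas $U_l,V_l$ of the original language and inferences $\rho_l$, for $l\le i$. Writing $K_l=\kappa_l(D,U_1,V_1,\dots,U_l,V_l)$, we require $\rho_l$ to be one of
$$U_l,V_l\,/\,K_l,\qquad K_l\,/\,U_l,\qquad K_l\,/\,V_l.$$
Let $\Theta_i$ be the set of premises of $\rho_1,\dots,\rho_i$. Put $E_i=C_i\vee\dots\vee C_1\vee D$, where $C_l$ is the conclusion of $\rho_l$.

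We claim that, for every history, $\mathcal H$ derives $E_i$ from $\Gamma\cup\Theta_i$ in $O(n^{3(r-i)})$ steps. The case $i=0$ is the theorem. We use downward induction.

For $i=r$, the inference $\Theta_r/E_r$ is an instance of one of $3^r$ fixed rules. These rules are valid because some $\kappa_l$ is always correct.

For $i<r$, replace every $U\sqcap V$ in $\delta$, from the inside out, with $\kappa_{i+1}(D,U_1,V_1,\dots,U_i,V_i,U,V)$. This leaves $\Gamma$ and $D$ unchanged and preserves instances of the rules of $\mathcal H$. Append $\vee E_i$ to every line, as in Lemma 2.1.

Each use of a new rule leaves a gap. The gap leads from the formulas $(P\vee S)\vee E_i$ to $(C\vee S)\vee E_i$, where $P$ ranges over the premises, and $C$ is the conclusion, of an inference $\rho_{i+1}$ extending the history. By induction, $C\vee E_i$ follows from $\Gamma$, $\Theta_i$ and these premises in $O(n^{3(r-i-1)})$ steps. Lemma 2.1 with side formula $S\vee E_i$, followed by a fixed rule, fills the gap.

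There are $O(n^3)$ gaps, and the last line $D\vee E_i$ yields $E_i$. ∎

Let $\Sigma$ be a set of schematic rules in a language $\mathcal L$ containing $\vee$. For instance, $\Sigma$ may list properties of an implication. A *$\Sigma$-matrix* is a matrix with exactly one designated value, in a language containing $\mathcal L$, in which all the rules of $\Sigma$ are valid.

**Theorem 5.2.** *Exactly one of the following holds.*

1. *Every $\Sigma$-matrix in the language $\mathcal L$ has a parametric conjunction. In this case, for every $\Sigma$-matrix and every Frege system $\mathcal H$ for it, $\mathcal H$ simulates $\mathcal H_\vee$ in polynomially many steps.*
2. *Some $\Sigma$-matrix has tautologies which, for each of its Frege systems $\mathcal H$, have $\mathcal H_\vee$ proofs of length $N^{O(1)}$ but need $2^{\Omega(N^{1/3})}$ steps in $\mathcal H$.*

*Proof.* Suppose that the condition in case 1 holds, and take a submatrix of any $\Sigma$-matrix. If it contains the designated value, then its reduct to $\mathcal L$ is a $\Sigma$-matrix and so has a parametric conjunction. If it does not, then $\vee$ is trivially one. Theorem 5.1 gives the simulation, which excludes case 2.

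Otherwise some $\Sigma$-matrix $B$ has no parametric conjunction. Then $B^+$ is a $\Sigma$-matrix, and Theorem 4.2 gives case 2. ∎

**Corollary 5.1.** *Suppose that $p\supset p$ and modus ponens are valid in a matrix, with any number of designated values. Then its Frege systems simulate general disjunction elimination in polynomially many steps. Neither law can be omitted, even if the rule $p\supset q,\ q\supset r\,/\,p\supset r$ is added.*

*Proof.* If a submatrix has no undesignated values, then $\vee$ is a conjunction on it. Otherwise let $u_1,\dots,u_k$ be its undesignated values. The function $\nu(x)=\bigvee_j(x\supset u_j)$ is designated iff $x$ is not. So $\nu(\nu(x)\vee\nu(y))$ is a parametric conjunction, and Theorem 5.1 applies.

For the last assertion, take $B=\{0,1\}$ with disjunction and either $x\supset y=1$ or $x\supset y=y$. Both implications are transitive. The first validates $p\supset p$, and the second validates modus ponens. In both matrices only constants and disjunctions are definable with parameters, so Theorem 4.2 applies. ∎

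## 6 Conclusion and future work

Proof by cases can be removed in polynomially many steps without any formula expressing entailment. A conjunction is enough, and $\text{Ł}_\infty$ and $\Pi$ retain the bounds of Bonet and Buss. For finite-valued logics with one designated value, laws of implication guarantee a polynomial simulation exactly when they force a parametric conjunction.

We leave three questions open.

1. Can the cubic bound of Theorem 3.1 be made quadratic in every logic with a conjunction?
2. What is the analogue of Theorem 5.2 for several designated values? There we have proved only the sufficient condition of Theorem 5.1.
3. Theorem 5.2 classifies sets of rules. Is it decidable whether one given matrix admits a polynomial simulation?
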